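\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\overline{\mathcal{H}}}
\newcommand{\oq}{^{\otimes q}}
\newcommand{\ot}{^{\otimes 2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the codomains for which the gap inequalities characterize the covariances of a random field}
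\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-centered covariance of a random field with values in a set $\cE$ obeys a family of linear constraints, the gap inequalities. Emery and Lantu\'ejoul stated that these constraints are also sufficient whenever $\cE$ is closed. We show that this is not so in general, and we determine the codomains for which it is true. Let $\cE$ be a non-empty closed subset of $\R^p$. On an uncountable index set, the gap inequalities are sufficient if, and only if, $\cE$ is the sum of a compact set and a linear subspace. On a countably infinite index set, and also for continuous covariances on $\R^d$, they are sufficient if, and only if, $\cE$ is such a sum or $a\cE=\cE$ for some $a>1$. They are sufficient on all finite index sets if, and only if, $\cE$ has one of two recurrence properties, for translations or for dilations. The classification is extended to Borel codomains, with uncountable index sets then required to have at least the cardinality of the continuum. In particular, a non-empty Borel subset of $\R$ makes the inequalities sufficient on every index set exactly when it is compact, or contains $0$ and almost every real number. Moments of any even order greater than two are classified as well.
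\end{abstract}

\section{Introduction}

Consider a random field $Z$ with index set $\X$ and codomain $\cE\subseteq\R^p$, that is, a family $\{Z(x):x\in\X\}$ of $\cE$-valued random vectors on one probability space. When $p=1$ and the variables are square integrable, its non-centered covariance is
\[
\rho(x,y)=\E\big(Z(x)Z(y)\big),\qquad x,y\in\X .
\]
The codomain is often imposed by the quantity being modeled, which may be an indicator, a count or a concentration. One then has to know which functions $\rho$ remain available.

For $\cE=\R$, Gaussian fields show that every symmetric positive semidefinite function is available. For two-point codomains, the answer is due to \citet{McMillan}, \citet{Shepp} and \citet{Quintanilla}. \citet{EL} unified these results by means of the \emph{gap inequalities}
\begin{equation}\label{eq:intro}
\sum_{k,\ell=1}^n\lambda_{k\ell}\,\rho(x_k,x_\ell)\ \ge\ \inf_{z\in\cE^n}\ \sum_{k,\ell=1}^n\lambda_{k\ell}\,z_kz_\ell ,
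\end{equation}
imposed for all $n$, all points $x_1,\dots,x_n$ and all real matrices $[\lambda_{k\ell}]$. Their main theorem (Theorem~1) states that, for any $\X$ and any closed $\cE\subseteq\R$, a symmetric function satisfying \eqref{eq:intro} is the non-centered covariance of an $\cE$-valued field. Their Theorems~5 and~6 state the same for higher moments and for closed subsets of $\R^p$.

The main theorem is correct when $\cE$ is compact or equal to $\R$, but two examples show that it cannot hold for all closed sets.
\begin{enumerate}
\item Let $\cE=\Z$, $\X=\{1,\sqrt2\}$ and $\rho(x,y)=xy$. A field with this covariance satisfies $Z(\sqrt2)=\sqrt2\,Z(1)$ almost surely. If it is integer-valued, it vanishes, although $\rho(1,1)=1$.
\item Let $\cE=\R_{\ge0}$, let $\X$ be uncountable, and let $\rho$ be $1$ on the diagonal and $0$ elsewhere. For a non-negative field with this covariance, the uncountably many events $\{Z(x)>0\}$ would have positive probabilities and pairwise null intersections, which is impossible.
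\end{enumerate}
Both functions satisfy \eqref{eq:intro} (Appendix~\ref{app:examples}). They correspond to two steps of the proof of \citet{EL}. The convex hull of the rank-one matrices generated by a closed set need not be closed, and distributions chosen on the finite subsets of $\X$ need not be consistent.

Obstacles of this kind are familiar in the truncated moment problem. In finite dimension, positivity only describes the closure of the set of moment sequences \citep[Theorem~2.2]{FN}, and this closure involves mass at infinity; see \citet{SZ}, \citet{BL} and \citet[Section~8.3]{Schmudgen}. In infinite dimension, positivity is enough on compact spaces \citep[Corollary~2.7]{LM}. Beyond them, the criteria of \citet{KLS}, \citet{LM} and \citet{CGIK} require a bound on an auxiliary function. For the half-line, representations of completely positive kernels by non-negative functions are discussed by \citet{Dobre} and \citet{Peyre}. To our knowledge, none of these works identifies the codomains for which no auxiliary condition is needed.

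That is the problem solved here. Call $\cE$ \emph{exact} on $\X$ if the gap inequalities characterize the non-centered covariances of the $\cE$-valued fields on $\X$. For a non-empty closed set $\cE\subseteq\R^p$, we obtain the following necessary and sufficient conditions, where a \emph{cylinder} is the sum of a compact set and a linear subspace.
\begin{center}
\begin{tabular}{ll}
\toprule
Index set & Condition for exactness\\
\midrule
any given uncountable set & $\cE$ is a cylinder\\
any given countably infinite set & $\cE$ is a cylinder, or $a\cE=\cE$ for some $a>1$\\
all finite sets & condition (T) or (D) of Theorem~\ref{th:finite}\\
\bottomrule
\end{tabular}
\end{center}
Thus the compact sets and $\R$ are the only closed subsets of the line for which the theorem of \citet{EL} holds on every index set. In the other direction, its conclusion extends to some sets that are not closed, such as the irrational numbers together with $0$, and we find all the Borel sets for which it holds on every index set.

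Section~\ref{sec:background} fixes the terminology and collects preliminary facts. Section~\ref{sec:main} describes the solutions of the gap inequalities and classifies the exact codomains, first for covariances and then for higher moments of even order. Section~\ref{sec:continuous} treats continuous covariances, and Section~\ref{sec:conclusion} concludes. Examples are in Appendix~\ref{app:examples} and proofs in Appendix~\ref{app:proofs}.

\section{Background material}\label{sec:background}

Notation: $\cE$ is a non-empty Borel subset of $\R^p$ and $\cF$ is its closure. Index sets are non-empty, and $S$ always denotes a finite one. ``Countable'' includes finite. The order $q$ is a positive even integer, with $q=2$ for covariances. Euclidean norms and inner products are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$.

\subsection{Definitions}

\begin{definition}[Configurations and kernels]
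A \emph{configuration} on $\X$ is a mapping $z:\X\to\R^p$. A \emph{kernel} of order $q$ is a mapping $\rho:\X^q\to(\R^p)\oq$. Each configuration defines the kernel
\[
z\oq(x_1,\dots,x_q)=z(x_1)\otimes\dots\otimes z(x_q).
\]
Restrictions to $S\subseteq\X$ are written $z_S$ and $\rho_S$. We regard $z_S$ as a vector with $p|S|$ entries and $\rho_S$ as a $q$-dimensional array. Contracting the indices of such an array in pairs gives a linear form $\tr$ with $\tr z_S\oq=|z_S|^q$.
\end{definition}

\begin{definition}[Admissibility, realizability, exactness]
Following \citet{EL}, the \emph{gap} of an array $\Lambda$ on $S$ is
\[
\gamma(\Lambda,\cE)=\inf\{\langle\Lambda,z\oq\rangle:z\in\cE^S\}.
\]
A kernel $\rho$ is \emph{admissible} if $\langle\Lambda,\rho_S\rangle\ge\gamma(\Lambda,\cE)$ for all $S\subseteq\X$ and all $\Lambda$. It is \emph{realizable} if $\rho=\E(Z\oq)$ for an $\cE$-valued random field $Z$ with finite moments of order $q$. The codomain $\cE$ is \emph{exact on $\X$ at order $q$} if every admissible kernel of order $q$ on $\X$ is realizable.
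\end{definition}

Realizable kernels are admissible, by taking expectations. To realize a kernel it is enough that $Z(x)\in\cE$ almost surely for each $x$, since each variable can be modified on a null set. As $\Lambda$ is not assumed to be symmetric, admissibility includes the symmetry of $\rho$.

\begin{definition}[Asymptotic sets]
A set $V\subseteq\R^p$ is \emph{asymptotic} (to $\cE$) if, for every non-empty finite $V_0\subseteq V$,
\begin{equation}\label{eq:asym}
\liminf_{t\in\R,\ |t|\to\infty}\ \max_{u\in V_0}\ \dist(u,t^{-1}\cE)=0 .
\end{equation}
We write $\cA_\X$ for the set of configurations on $\X$ whose range is asymptotic.
\end{definition}

So a finite pattern is asymptotic when arbitrarily large multiples of it fit into $\cE$ with a vanishing relative error. Every subset of $\R$ is asymptotic to $\Z$. A non-zero asymptotic point exists if, and only if, $\cE$ is unbounded: in that case, take a cluster point of $e/|e|$ as $e\in\cE$ tends to infinity.

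\begin{definition}[Cylinders]
A \emph{cylinder} is a set $K+L$, where $K\subset\R^p$ is non-empty and compact and $L$ is a linear subspace of $\R^p$, possibly $\{0\}$.
\end{definition}

\subsection{Properties}

Let $\cH_S$ be the convex hull of $\{z\oq:z\in\cE^S\}$ and $\bH_S$ its closure. Let $\cC_S$ be the set of finite sums of arrays $v\oq$ with $v\in\cA_S$.

\begin{lemma}\label{lem:adm}
A kernel $\rho$ is admissible if, and only if, $\rho_S\in\bH_S$ for every $S\subseteq\X$. In particular, $\cE$ and $\cF$ have the same admissible kernels. If $\cE$ is exact on $\X$, it is exact, at the same order, on every set of cardinality at most that of $\X$.
\end{lemma}

\begin{lemma}\label{lem:asym}
\begin{enumerate}
\item If $V$ is asymptotic, so are $V\cup\{0\}$ and $cV$ for $c\in\R$. If $tV\subseteq\cF$ for an unbounded set of real numbers $t$, then $V$ is asymptotic.
\item $\cA_\X$ is closed in the product topology.
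\item $\cC_S$ is a closed convex cone, and $\bH_S+\cC_S\subseteq\bH_S$.
\end{enumerate}
\end{lemma}

The next lemma says that certain kernels determine the shape of the realizations. A linear form on configurations is called \emph{local} if it depends on finitely many points of $\X$.

\begin{lemma}\label{lem:linear}
Let $(f_i)_{i\in I}$ be configurations on $\X$, of which only finitely many are non-zero at any given point. Suppose that there are local linear forms $\ell_i$ with $\ell_i(f_j)=\delta_{ij}$, as is the case for a finite linearly independent family. If $Z$ has finite moments of order $q$ and $\E(Z\oq)=\sum_if_i\oq$, then the variables $\xi_i=\ell_i(Z)$ satisfy
\[
Z(x)=\sum_{i\in I}\xi_if_i(x)\quad\text{almost surely, for each }x\in\X .
\]
Moreover, $\E(\xi_{i_1}\cdots\xi_{i_q})$ equals $1$ if $i_1=\dots=i_q$, and $0$ otherwise.
\end{lemma}

We also need two standard facts on semigroups.

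\begin{lemma}\label{lem:group}
\begin{enumerate}
\item A closed additive subsemigroup of $\R$ that contains numbers of both signs is a group.
\item Let $W\subseteq\R^p$ be closed, with $aW=W$ for some $a>1$. If $s\neq0$ and $sW\subseteq W$, then $sW=W$.
\end{enumerate}
\end{lemma}

\section{Gap inequalities on an abstract index set}\label{sec:main}

\subsection{Characterization of admissible and realizable kernels}

We first determine what the gap inequalities describe, with no further assumption on $\cE$ or $\X$. For finite $\X$, the following is a form of the known decomposition with mass at infinity \citep[Section~8.3]{Schmudgen}. What we need is a single decomposition valid on all of $\X$.

\begin{theorem}\label{th:decomp}
A kernel $\rho$ of even order $q$ is admissible if, and only if, $\rho=\E(Y\oq)+\kappa$, where:
\begin{enumerate}
\item Finite part: $Y$ is an $\cF$-valued random field on $\X$ with finite moments of order $q$.
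\item Part at infinity: $\kappa_S\in\cC_S$ for every $S\subseteq\X$.
\end{enumerate}
If $\X$ is countable, every kernel $\kappa$ satisfying condition 2 equals $\E(Y_\infty\oq)$ for some random element $Y_\infty$ of $\cA_\X$ with finite moments of order $q$.
\end{theorem}

The part at infinity can be excluded by penalizing large values in the gap. This gives a criterion that is valid for all closed codomains. It is a coordinatewise version of the regularity modulus of \citet{KLS} and \citet{LM}, to whom the idea is due.

\begin{proposition}\label{prop:penal}
Let $\cE$ be closed. A kernel $\rho$ of even order $q$ is realizable if, and only if, there are Borel functions $\varphi_x:\R^p\to\R_{\ge0}$, $x\in\X$, each with $\varphi_x(u)/|u|^q\to\infty$ as $|u|\to\infty$, such that
\begin{equation}\label{eq:penal}
\langle\Lambda,\rho_S\rangle+\sum_{x\in S}c_x\ \ge\ \inf_{z\in\cE^S}\Big\{\langle\Lambda,z\oq\rangle+\sum_{x\in S}c_x\,\varphi_x(z(x))\Big\}
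\end{equation}
for all $S\subseteq\X$, all arrays $\Lambda$ and all numbers $c_x\ge0$.
\end{proposition}

\subsection{Characterization of the exact codomains for covariances}

The three theorems of this subsection are our main results. They concern $q=2$ and say when the gap inequalities alone are sufficient.

\begin{theorem}[Finite index sets]\label{th:finite}
A non-empty Borel set $\cE\subseteq\R^p$ is exact on all finite sets if, and only if, at least one of the following conditions holds:
\begin{enumerate}
\item[\rm(T)] Recurrence under translations: $\cE$ is closed and, for every finite $\X$, every $z\in\cE^\X$ and every $v\in\cA_\X$, the set $\{t\in\R:z+tv\in\cE^\X\}$ is unbounded above and below.
\item[\rm(D)] Recurrence under dilations: $\cF$ is asymptotic and, for every finite asymptotic set $V$, the set $\{t\in\R:tV\subseteq\cE\}$ is unbounded.
\end{enumerate}
\end{theorem}

On an infinite index set, each kind of recurrence turns into an invariance.

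\begin{theorem}[Countable index sets]\label{th:countable}
Let $\X$ be countably infinite. A non-empty Borel set $\cE\subseteq\R^p$ is exact on $\X$ if, and only if, it is a cylinder or satisfies:
\begin{enumerate}
\item[\rm(S)] Self-similarity: $a\cF=\cF$ for some $a>1$ and, for every countable $V\subseteq\cF$, there is $s\ne0$ with $sV\subseteq\cE$.
\end{enumerate}
For a closed set, {\rm(S)} just means that $a\cE=\cE$ for some $a>1$.
\end{theorem}

\begin{theorem}[Uncountable index sets]\label{th:uncountable}
\begin{enumerate}
\item Let $\X$ be uncountable. A non-empty closed set $\cE\subseteq\R^p$ is exact on $\X$ if, and only if, it is a cylinder.
\item Let $\X$ have at least the cardinality of the continuum. A non-empty Borel set $\cE\subseteq\R^p$ is exact on $\X$ if, and only if, it is a cylinder or satisfies:
\begin{enumerate}
\item[\rm(N)] Null complement along lines: $\cF$ is a linear subspace and, for every $u\in\cF$, one has $tu\in\cE$ for Lebesgue-almost every $t\in\R$.
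\end{enumerate}
\end{enumerate}
\end{theorem}

Taking $p=1$ and using Lemma~\ref{lem:adm}, we obtain the precise range of validity of Theorem~1 of \citet{EL} among Borel codomains.

\begin{corollary}\label{cor:line}
A non-empty Borel set $\cE\subseteq\R$ is exact on every index set if, and only if, it is compact, or it contains $0$ and its complement has Lebesgue measure zero.
\end{corollary}

\subsection{Characterization of the exact codomains for higher moments}

From order four on, translations no longer help.

\begin{theorem}\label{th:high}
Let $q\ge4$ be even and let $\cE\subseteq\R^p$ be a non-empty Borel set. At order $q$:
\begin{enumerate}
\item $\cE$ is exact on all finite sets if, and only if, it is compact or satisfies {\rm(D)}.
\item $\cE$ is exact on a countably infinite set if, and only if, it is compact or satisfies {\rm(S)}.
\item $\cE$ is exact on an uncountable set if, and only if, it is compact.
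\end{enumerate}
\end{theorem}

\begin{remark}
Even $\cE=\R$ fails to be exact at order $4$ on an uncountable set, although it is exact on every countable one.
\end{remark}

\section{Gap inequalities for continuous kernels}\label{sec:continuous}

Covariance models in spatial statistics are commonly continuous functions on a Euclidean space. Continuity removes the obstruction due to uncountability, and no other.

\begin{theorem}\label{th:continuous}
Let $q=2$, $d\ge1$, and let $\cE\subseteq\R^p$ be non-empty and closed. The following are equivalent:
\begin{enumerate}
\item $\cE$ is a cylinder, or $a\cE=\cE$ for some $a>1$.
\item On every separable metric space, every continuous admissible kernel is realizable.
\item On $\R^d$, every continuous admissible kernel is realizable.
\end{enumerate}
\end{theorem}

\section{Concluding remarks}\label{sec:conclusion}

A solution of the gap inequalities is a moment of an $\cF$-valued field plus a part at infinity. For covariances, the second part can be absorbed by adding a centered perturbation to the field, or by using large realizations with small probabilities. The classification shows that a codomain can be exact on all finite sets only if one of these two constructions always applies. For closed codomains on infinite index sets, the first requires a cylinder and the second requires invariance under a dilation.

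Some questions are not settled here. Theorem~\ref{th:finite} does not give the smallest finite set on which exactness fails. Non-closed codomains are not classified at order two for uncountable cardinalities below the continuum, if there are any. We have not treated moments of odd order, semivariograms, or the restriction to stationary kernels.

\appendix

\section{Some particular codomains}\label{app:examples}

In this appendix $q=2$. The table indicates where each codomain is exact.
\begin{center}
\begin{tabular}{lccc}
\toprule
Codomain & all finite sets & $\X=\N$ & $\X=\R$\\
\midrule
compact sets, \ $\R$, \ $\R\times\{0,1\}$, \ $\{0\}\cup(\R\smallsetminus\Q)$ & yes & yes & yes\\
$\R_{\ge0}$, \ $\{0\}\cup\{2^k:k\in\Z\}$ & yes & yes & no\\
$\R\smallsetminus(-1,1)$, \ $\{0\}\cup[1,\infty)$ & yes & no & no\\
$\Z$, \ $\N$, \ $\Z\smallsetminus\{0\}$, \ $[b,\infty)$ with $b\neq0$ & no & no & no\\
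\bottomrule
\end{tabular}
\end{center}
The last two columns are read from Theorems~\ref{th:countable} and~\ref{th:uncountable}, and Lemma~\ref{lem:adm} then completes the first two rows. The other entries are checked below.

\subsection{Sets of integers}

For $\Z$, $\N$ and $\Z\smallsetminus\{0\}$, the set $\{1,\sqrt2\}$ is asymptotic and has no non-zero multiple in $\cE$, so (D) fails. Condition (T) fails with $z=(1,1)$ and $v=(1,\sqrt2)$. The first example of the introduction is $v\ot$, which is admissible for $\Z$ by Theorem~\ref{th:decomp} with $Y=0$. Hence positive semidefiniteness does not characterize integer-valued fields, contrary to Appendix~A.1 of \citet{EL}. Randomized rounding shows that an arbitrarily small nugget effect repairs the statement.

\begin{proposition}\label{prop:nugget}
Let $\rho:\X\times\X\to\R$ be symmetric and positive semidefinite, and let $\varepsilon>0$. Then $\rho(x,y)+\varepsilon\mathbf 1_{x=y}$ is the non-centered covariance of a $\Z$-valued random field.
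\end{proposition}

\subsection{Sets containing a half-line}

For $\cE=\R\smallsetminus(-1,1)$, condition (T) holds, because each coordinate of $z+tv$ either is constant or tends to infinity in modulus with $|t|$. For $\cE=\{0\}\cup[1,\infty)$, the asymptotic sets are the subsets of $\R_{\ge0}$ and those of $\R_{\le0}$, so (D) holds.

For $\cE=[b,\infty)$, condition (T) fails on one point with $z=b$ and $v=1$. If $b>0$, (D) fails with $V=\{0\}$. If $b<0$, it fails because $\{b,1\}\subset\cF$ is not asymptotic.

For $\cE=\R_{\ge0}$, the second example of the introduction is $\sum_x\mathbf 1_{\{x\}}\ot$. It is admissible by Theorem~\ref{th:decomp} with $Y=0$, since $\{0,1\}$ is asymptotic.

\section{Proofs}\label{app:proofs}

Besides basic measure theory and convex separation, we use two classical results.
\begin{itemize}
\item If an integrable random vector of finite dimension takes its values in a set, its expectation belongs to the convex hull of that set \citep{Richter}.
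\item Jankov--von Neumann theorem: if $A$ and $B$ are Polish spaces and a Borel set $\Gamma\subseteq A\times B$ projects onto $A$, then $\Gamma$ contains the graph of a universally measurable mapping $A\to B$ \citep[Theorems~18.1 and~21.10]{Kechris}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
The gap $\gamma(\Lambda,\cE)$ is the infimum of $\langle\Lambda,\cdot\rangle$ over $\bH_S$, and a closed convex set is the intersection of the closed half-spaces containing it. This gives the first claim. The second follows because $\cE$ and $\cF$ generate the same set $\bH_S$. For the third, we may assume that the smaller set $\X'$ is contained in $\X$. Choose $\pi:\X\to\X'$ equal to the identity on $\X'$. If $\rho$ is admissible on $\X'$, then $\rho(\pi(\cdot),\dots,\pi(\cdot))$ is admissible on $\X$, since composition with $\pi$ is linear and maps $\cH_{\pi(S)}$ into $\cH_S$. Realize this kernel and restrict the field to $\X'$.
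\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:asym}]
Item 1 follows from \eqref{eq:asym}, in which $\cE$ can be replaced by $\cF$. For item 2, $\cA_\X$ is the intersection over $S$ of the zero sets of the functions
\[
v\mapsto\liminf_{|t|\to\infty}\max_{x\in S}\dist(v(x),t^{-1}\cE),
\]
each of which is Lipschitz in $v_S$.

The cone $\cC_S$ is generated by the compact set $\{v\oq:v\in\cA_S,\ |v|=1\}$, which lies in the hyperplane $\tr=1$. It is therefore closed. Finally, let $R\in\bH_S$ and $v\in\cA_S$. Write $v=\lim z_j/t_j$ with $z_j\in\cE^S$ and $1\le|t_j|\to\infty$. Then $(1-t_j^{-q})R+t_j^{-q}z_j\oq$ belongs to $\bH_S$ and tends to $R+v\oq$. Iterating gives item 3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
For local linear forms $m_1,\dots,m_q$, multilinearity gives
\[
\E\big(m_1(Z)\cdots m_q(Z)\big)=\sum_im_1(f_i)\cdots m_q(f_i).
\]
The choice $m_k=\ell_{i_k}$ yields the moments of the $\xi_i$. Now fix $x$, and let $m(z)$ be a component of $z(x)-\sum_i\ell_i(z)f_i(x)$. This local form vanishes on every $f_j$, so $\E(m(Z)^q)=0$. As $q$ is even, $m(Z)=0$ almost surely.
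\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Let $t\ne0$ be in the semigroup, and let $t'$ be an element of the opposite sign. Rational approximation of $t/t'$ gives positive integers $n_j,m_j$ with $n_jt+m_jt'\to0$. The elements $(n_j-1)t+m_jt'$ of the semigroup then tend to $-t$, which proves item 1.

For item 2, the set $\{\tau\in\R:e^\tau W\subseteq W\}$ is a closed semigroup containing $\pm\ln a$ and $\ln s^2$. By item 1, $s^{-2}W\subseteq W$. Hence $s^{-1}W\subseteq sW\subseteq W$, so that $W\subseteq sW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:decomp}]
\emph{Sufficiency.} One has $\E(Y_S\oq)\in\bH_S$, so Lemmas~\ref{lem:adm} and~\ref{lem:asym} apply.

\medskip\noindent\emph{Necessity.} Direct the pairs $i=(S,m)$, with $m$ a positive integer, by inclusion in $S$ and by size in $m$. By Lemma~\ref{lem:adm}, there is a finitely supported probability measure $\mu_i$ on $\cE^\X$ such that
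\begin{equation}\label{eq:net}
\Big|\int z_S\oq\,\mu_i({\rm d}z)-\rho_S\Big|\le\frac1m ;
\end{equation}
the coordinates outside $S$ are set to a fixed point of $\cE$. For every fixed $S$, the integral in \eqref{eq:net} converges to $\rho_S$ along the net.

The set $\widehat\cF=\cF\cup\{\infty\}$ is closed in the one-point compactification of $\R^p$, so $\widehat\cF^\X$ is compact and Hausdorff. After passing to a subnet, $\mu_i$ converges weakly to a Radon probability measure $\mu$ on $\widehat\cF^\X$. Let $Y$ be the coordinate field under $\mu$. For $r>0$, the function $\min(|z(x)|^q,r)$ is continuous, so its $\mu$-integral is at most $\tr\rho_{\{x\}}$. Letting $r\to\infty$ gives $\E|Y(x)|^q<\infty$. In particular, $Y(x)\in\cF$ almost surely. Put $\kappa=\rho-\E(Y\oq)$.

Fix $S$ and let $\chi_r(z)=\min\{1,\max(0,r+1-|z_S|)\}$. The function $\chi_r(z)z_S\oq$, taken to be zero when a coordinate in $S$ is infinite, is continuous on $\widehat\cF^\X$. Therefore
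\begin{equation}\label{eq:tail}
\rho_S-\E\big(\chi_r(Y)Y_S\oq\big)=\lim_i\int(1-\chi_r(z))\,z_S\oq\,\mu_i({\rm d}z).
\end{equation}
Let $\delta(r)$ be the supremum of $\dist((z/|z|)\oq,\cC_S)$ over $z\in\cE^S$ with $|z|\ge r$, or $0$ if there is no such $z$. If $z_j\in\cE^S$ and $|z_j|\to\infty$, every cluster point of $z_j/|z_j|$ lies in $\cA_S$. Hence $\delta(r)\to0$. The distance to a convex cone is sublinear, so the integral in \eqref{eq:tail} is within $\delta(r)\int|z_S|^q\,{\rm d}\mu_i$ of $\cC_S$, and its limit is within $\delta(r)\tr\rho_S$ of $\cC_S$. As $r\to\infty$, the left-hand side of \eqref{eq:tail} tends to $\kappa_S$. Since $\cC_S$ is closed, $\kappa_S\in\cC_S$.

\medskip\noindent\emph{Countable index set.} Enumerate $\X$ as $x_1,x_2,\dots$, and let $S_n$ consist of the points of index at most $n$. For $\kappa$ satisfying condition 2, put
\[
w_k=\frac{2^{-k}}{1+\tr\kappa_{\{x_k\}}},\qquad N(v)=\sum_kw_k|v(x_k)|^q,\qquad B=\{v\in\cA_\X:N(v)\le1\}.
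\]
The set $B$ is closed and each coordinate is bounded on it, so it is compact and metrizable. Write $\kappa_{S_n}=\sum_jv_j\oq$ with non-zero $v_j\in\cA_{S_n}$, and extend each $v_j$ by zero to an element of $\cA_\X$. Give mass $N(v_j)$ to the point $N(v_j)^{-1/q}v_j\in B$. The total mass is $\sum_{k\le n}w_k\tr\kappa_{\{x_k\}}\le1$, and an atom at $0$ completes it to a probability measure $\nu_n$ on $B$ with $\int v_{S_n}\oq\,{\rm d}\nu_n=\kappa_{S_n}$. Each entry of $v\oq$ is continuous on $B$. Any weak limit of a subsequence of $(\nu_n)$ is thus a suitable distribution for $Y_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:penal}]
\emph{Necessity.} Let $Z$ realize $\rho$. The de la Vall\'ee-Poussin criterion, applied to the integrable variable $|Z(x)|^q$, gives $\varphi_x$ with the required growth and, after scaling, $\E\varphi_x(Z(x))\le1$. Evaluate the expression in braces in \eqref{eq:penal} at $Z_S$ and take expectations.

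\medskip\noindent\emph{Sufficiency.} Consider the convex hull of the points $\big(z\oq,(b_x)_{x\in S}\big)$ with $z\in\cE^S$ and $b_x\ge\varphi_x(z(x))$. A linear form that is bounded below on it has non-negative coefficients on the $b_x$. By \eqref{eq:penal} and separation, its closure contains $(\rho_S,(1)_{x\in S})$. The measures in \eqref{eq:net} can therefore be chosen so that also $\int\varphi_x(z(x))\,{\rm d}\mu_i\le2$ for $x\in S$. For fixed $S$ and large $r$, the right-hand side of \eqref{eq:tail} then has norm at most
\[
2|S|\,\sup_{z\in(\R^p)^S,\ |z|\ge r}\ \frac{|z|^q}{\sum_{x\in S}\varphi_x(z(x))},
\]
which tends to $0$ as $r\to\infty$. Hence $\kappa=0$ and $Y$ realizes $\rho$.
\end{proof}

All the necessity statements in the classification rest on the following alternative. Write (T$_\omega$) and (D$_\omega$) for conditions (T) and (D) with the word ``finite'' replaced by ``countable''.

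\begin{lemma}\label{lem:alternative}
If $\cE$ is exact at order $2$ on all finite sets, then {\rm(T)} or {\rm(D)} holds. If it is exact at order $2$ on all countable sets, then {\rm(T$_\omega$)} or {\rm(D$_\omega$)} holds. At an even order $q\ge4$, the same statements are true with {\rm(T)} and {\rm(T$_\omega$)} replaced by ``$\cE$ is compact''.
\end{lemma}

\begin{proof}
Let ``small'' mean finite or countable, according to the hypothesis. On a small index set, the almost sure relations of Lemma~\ref{lem:linear} hold at all points simultaneously. Call a small set $U\subseteq\cF$ \emph{rigid} if it contains a non-zero point and
\[
M(U)=\{t\in\R:tU\subseteq\cE\}
\]
is contained in $\{|t|\le1\}$ or in $\{|t|\ge1\}$. A small subset of $\cF$ that contains a rigid set is rigid. For rigid $U$ and any random variable $\alpha$,
\begin{equation}\label{eq:rigid}
\alpha\in M(U)\text{ a.s. and }\E(\alpha^q)=1\quad\Longrightarrow\quad|\alpha|=1\text{ a.s.}
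\end{equation}

\medskip\noindent\textbf{Case 1: there is a rigid set $U$.} We first show that $\cE$ is closed. Suppose that $e\in\cF\smallsetminus\cE$. Take any $f\in\cF$, and let $z$ be the inclusion mapping of the index set $U'=U\cup\{e,f\}$ into $\R^p$. The kernel $z\oq$ is admissible, hence realizable. By Lemma~\ref{lem:linear}, the field has the form $\alpha z$, with $\alpha\in M(U')$ and $\E(\alpha^q)=1$. By \eqref{eq:rigid}, and because $e\notin\cE$, we get $\alpha=-1$ and so $-f\in\cE$. Thus $-\cF\subseteq\cE\subseteq\cF$. This forces $\cF=-\cF\subseteq\cE$, a contradiction.

If $\cE\ne-\cE$, enlarge $U$ by a point of $\cE$ whose opposite is not in $\cE$, so that $-1\notin M(U)$. Let $\X$ be small, $z\in\cE^\X$ and $v\in\cA_\X$ with $v\neq0$. Extend $z$ and $v$ to the disjoint union of $\X$ and $U$ by $z(u)=u$ and $v(u)=0$ for $u\in U$. The extensions are linearly independent, and $z\oq+v\oq$ is admissible by Lemma~\ref{lem:asym}. By Lemma~\ref{lem:linear}, it is realized by a field
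\[
Z=\alpha z+\beta v,\qquad\E(\alpha^q)=\E(\beta^q)=1,\qquad\E(\alpha^k\beta^{q-k})=0\quad(0<k<q).
\]
The coordinates in $U$ give $\alpha\in M(U)$, so $|\alpha|=1$ almost surely.

If $q\ge4$, then $\E(\beta^2)=\E(\alpha^{q-2}\beta^2)=0$, which contradicts $\E(\beta^q)=1$. So no such $v$ exists, and $\cE$ is bounded, hence compact.

If $q=2$, then $\alpha=1$ almost surely or $\cE=-\cE$. In both cases $\alpha Z=z+\alpha\beta v$ is $\cE$-valued. The variable $\alpha\beta$ has mean $0$ and variance $1$, so the closed set
\[
T(z,v)=\{t\in\R:z+tv\in\cE^\X\}
\]
contains numbers of both signs. This is true for every $z\in\cE^\X$. For $t\in T(z,v)$ one has $T(z+tv,v)=T(z,v)-t$, so $T(z,v)$ has neither a largest nor a smallest element. Being closed, it is unbounded above and below. Since also $T(z,0)=\R$, the translation condition holds.

\medskip\noindent\textbf{Case 2: there is no rigid set.} Then $0\in\cF$, for otherwise a point of $\cF$ of least norm would form a rigid singleton. The zero kernel is thus admissible, and exactness gives $0\in\cE$.

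Let $U\subseteq\cF$ be finite and contain a non-zero point. The set $\{t:tU\subseteq\cF\}$ is closed and contains $1$. If it were bounded, with $t_0$ an element of largest modulus, then $t_0U$ would be rigid. So it is unbounded and $U$ is asymptotic. Hence $\cF$ is asymptotic.

Finally, let $V$ be a small asymptotic set. If $V\subseteq\{0\}$, then $tV\subseteq\cE$ for all $t$. Otherwise, let $v$ be the inclusion mapping of $V$, and let $s>0$. The kernel $(sv)\oq$ is admissible, by Lemma~\ref{lem:asym} and because $0\in\cE$. It is realized by a field $\beta sv$ with $\E(\beta^q)=1$. As $\P(|\beta|\ge1)>0$, some $t$ with $|t|\ge s$ satisfies $tV\subseteq\cE$. The dilation condition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
\emph{Necessity} is part of Lemma~\ref{lem:alternative}. For sufficiency, let $\X$ be finite and $\rho$ admissible. It is enough to prove that $\rho\in\cH_\X$.

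\medskip\noindent\emph{Sufficiency of {\rm(T)}.} Since $\cE$ is closed, Theorem~\ref{th:decomp} and Richter's theorem give $\rho\in\cH_\X+\cC_\X$. By convexity and induction on the number of terms in the second summand, it suffices to show that $z\ot+v\ot\in\cH_\X$ for $z\in\cE^\X$ and $v\in\cA_\X$. Choose $s,t\ge1$ such that $z+tv$ and $z-sv$ belong to $\cE^\X$. Let $\tau$ equal $t$ with probability $1/(t(s+t))$, equal $-s$ with probability $1/(s(s+t))$, and equal $0$ with the remaining probability $1-1/(st)$. Then $\E(\tau)=0$ and $\E(\tau^2)=1$, so
\[
z\ot+v\ot=\E\big((z+\tau v)\ot\big)\in\cH_\X .
\]

\noindent\emph{Sufficiency of {\rm(D)}, for any even $q$.} Taking $V=\{0\}$ shows that $0\in\cE$. Since $\cF$ is asymptotic and $\cC_\X$ is closed and convex, $\bH_\X\subseteq\cC_\X$. So $\rho=\sum_{j=1}^mv_j\oq$ with $v_j\in\cA_\X$. Choose $t_j$ with $t_j^q\ge m$ and $t_jv_j\in\cE^\X$. Give probability $t_j^{-q}$ to $t_jv_j$, and the remaining probability to the zero configuration. This distribution has moment $\rho$.
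\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:countable}]
\emph{Sufficiency for a cylinder, on any index set.} Let $\cE=K+L$. This set is closed, and its asymptotic sets are contained in $L$. Decompose an admissible kernel as $\E(Y\ot)+\kappa$ by Theorem~\ref{th:decomp}. The kernel $\kappa$ is symmetric and positive semidefinite, so it is the covariance of a centered Gaussian field $Y'$, which we take independent of $Y$. Each matrix $\kappa(x,x)$ vanishes on $L^\perp$, so $Y'(x)\in L$ almost surely. The field $Y+Y'$ realizes the kernel.

\medskip\noindent\emph{Sufficiency of {\rm(S)}, for any even $q$.} The relation $a\cF=\cF$ implies that $\cF$ is asymptotic and contains $0$. Condition (S) with $V=\{0\}$ then gives $0\in\cE$. If $\rho$ is admissible, then $\rho_S\in\bH_S\subseteq\cC_S$ for all $S$. By Theorem~\ref{th:decomp}, $\rho=\E(Y_\infty\oq)$ for a random element $Y_\infty$ of $\cA_\X$.

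We claim that every $v\in\cA_\X$ has a multiple $tv\in\cE^\X$ with $|t|\ge1$. For each $S$, the function $t\mapsto\max_{x\in S}\dist(v(x),t^{-1}\cF)$ is continuous on $\R\smallsetminus\{0\}$, is invariant under $t\mapsto at$, and has infimum $0$. Its zeros in $\{1\le|t|\le a\}$ form a non-empty compact set, which decreases as $S$ grows. These sets have a common point $t_0$, and $t_0v\in\cF^\X$. Apply (S) to the countable set $\{a^kt_0v(x):k\in\N,\ x\in\X\}\subseteq\cF$. The claim follows with $t=sa^kt_0$ and $k$ large.

The set $\{(v,t)\in\cA_\X\times\R:|t|\ge1,\ tv\in\cE^\X\}$ is Borel because $\X$ is countable. By the Jankov--von Neumann theorem, it has a universally measurable selection $v\mapsto t(v)$. We conclude by a change of density. Given $Y_\infty=v$, let $Z=t(v)v$ with probability $t(v)^{-q}$, and $Z=0$ otherwise. Then $Z$ is $\cE$-valued, $\E|Z(x)|^q=\E|Y_\infty(x)|^q<\infty$, and $\E(Z\oq)=\rho$.

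\medskip\noindent\emph{Necessity.} By Lemmas~\ref{lem:adm} and~\ref{lem:alternative}, it remains to prove two implications, neither of which involves $q$.

\medskip\noindent\textbf{(T$_\omega$) implies that $\cE$ is a cylinder.} The set $\cE$ is closed, so $G=\{g\in\R^p:\cE+g=\cE\}$ is a closed subgroup of $\R^p$. Let $U$ be a countable dense subset of $\cE$, and let $V$ be a non-empty countable asymptotic set. Apply (T$_\omega$) on $U\times V$ to $z(e,u)=e$ and $v(e,u)=u$. By density, the set
\[
\{t\in\R:\cE+tu\subseteq\cE\text{ for all }u\in V\}
\]
contains numbers of both signs. It is a closed additive semigroup, hence a group by Lemma~\ref{lem:group}. Consequently,
\begin{equation}\label{eq:periods}
\text{every countable asymptotic set $V$ satisfies $tV\subseteq G$ for some $t\ne0$.}
\end{equation}
Let $L$ be the linear span of $G$. The group $G$ contains the lattice generated by a basis of $L$, and $\cE$ contains a translate of $G$. So $\dist(\cdot,\cE)$ is bounded on $L$, and $L$ is asymptotic. Applying \eqref{eq:periods} to a countable dense subset of $L$ gives $G=L$. Hence $\cE=K+L$ with $K=\cE\cap L^\perp$ closed. If $K$ were unbounded, a cluster point of $k/|k|$, as $k\in K$ tends to infinity, would be an asymptotic unit vector in $L^\perp$, contradicting \eqref{eq:periods}. Thus $K$ is compact.

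\medskip\noindent\textbf{(D$_\omega$) implies (S).} Countable subsets of $\cF$ are asymptotic, which gives the second half of (S). Let $U$ be a countable dense subset of $\cF$. Some $t$ with $|t|>1$ satisfies $tU\subseteq\cE$. Then $t\cF\subseteq\cF$, and $a\cF\subseteq\cF$ for $a=t^2>1$. Put
\[
V=\bigcup_{k\ge0}a^{-k}U,\qquad W=\overline V=\overline{\bigcup_{k\ge0}a^{-k}\cF}.
\]
Since $a\cF\subseteq\cF$, one has $aW=W$. Each finite $V_0\subseteq V$ satisfies $a^kV_0\subseteq\cF$ for all large $k$, so $V$ is asymptotic. By (D$_\omega$), $sV\subseteq\cE$ for some $s\neq0$. Hence $sW\subseteq\cF\subseteq W$. Lemma~\ref{lem:group} gives $sW=W$, so $\cF=W$ and $a\cF=\cF$.
\end{proof}

\begin{lemma}\label{lem:uncountable}
Suppose that $\cF\ne\{0\}$, that $a\cF=\cF$ for some $a>1$, and that $\cE$ is exact at an even order $q$ on an uncountable set. Then $q=2$ and $\cF$ is a linear subspace.
\end{lemma}

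\begin{proof}
The set $\cF$ is asymptotic and contains $0$. Let $U$ be a countable dense subset of $\cF$ containing $0$ and a point $u_0\neq0$. Let $I$ have cardinality $\aleph_1$, and let $\X_0$ be the set of mappings $x:I\to U$ that are non-zero at no more than two elements of $I$. This set has cardinality $\aleph_1$, so $\cE$ is exact on it by Lemma~\ref{lem:adm}.

Define configurations on $\X_0$ by $f_i(x)=x(i)$. They belong to $\cA_{\X_0}$, and at most two of them are non-zero at each point. By Theorem~\ref{th:decomp} with $Y=0$, the kernel $\sum_if_i\oq$ is admissible. Let $Z$ realize it. If $x_i\in\X_0$ equals $u_0$ at $i$ and $0$ elsewhere, the forms $\ell_i(z)=\langle z(x_i),u_0\rangle/|u_0|^2$ satisfy the hypothesis of Lemma~\ref{lem:linear}. Since $U$ is countable and dense, that lemma gives, for each pair $i\ne j$,
\begin{equation}\label{eq:sum}
\xi_i\cF+\xi_j\cF\subseteq\cF\quad\text{almost surely.}
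\end{equation}
The uncountably many events $\{\xi_i\ne0\}$ have positive probabilities, so $\P(\xi_i\xi_j\ne0)>0$ for some $i\ne j$. If $q\ge4$, this contradicts $\E(\xi_i^2\xi_j^{q-2})=0$. Thus $q=2$.

As $\E(\xi_i\xi_j)=0$, the event $\{\xi_i\xi_j<0\}$ has positive probability. By \eqref{eq:sum}, there are $b>0>c$ with $b\cF+c\cF\subseteq\cF$. Because $0\in\cF$, both $b\cF$ and $c\cF$ lie in $\cF$, and Lemma~\ref{lem:group} gives $b\cF=c\cF=\cF$. Therefore $\cF+\cF\subseteq\cF$. It follows that $\cF$ is stable under multiplication by $ma^{-k}$ for all positive integers $m,k$, and so, being closed, by all non-negative numbers. Together with $c\cF=\cF$, this shows that $\cF$ is a linear subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uncountable}]
\emph{Sufficiency.} Cylinders were treated, on any index set, in the proof of Theorem~\ref{th:countable}. Suppose that (N) holds and that $\rho$ is admissible. Since $\cF$ is a cylinder, $\rho$ is the covariance of an $\cF$-valued field $Y$. Let $\zeta$ be a standard Gaussian variable independent of $Y$. The field $\zeta Y$ has the same covariance. By (N) and Fubini's theorem, $\zeta Y(x)\in\cE$ almost surely for each $x$.

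\medskip\noindent\emph{Necessity.} Suppose that $\cE$ is exact on an uncountable set $\X$ and is not a cylinder. By Lemma~\ref{lem:adm} and Theorem~\ref{th:countable}, it satisfies (S). By Lemma~\ref{lem:uncountable}, $\cF$ is a non-zero linear subspace. If $\cE$ is closed, this is a contradiction, which proves item 1.

In item 2, Lemma~\ref{lem:adm} shows that $\cE$ is exact on the index set $\cF$. Let $z$ be the inclusion mapping of $\cF$, and realize $z\ot$. Lemma~\ref{lem:linear} gives a variable $\alpha$ with $\E(\alpha^2)=1$ and $\P(\alpha u\in\cE)=1$ for every $u\in\cF$. Fix $u\in\cF$. Then $\P(\alpha su\in\cE)=1$ for every $s\in\R$. By Fubini's theorem, almost surely $\alpha su\in\cE$ for almost every $s$. Choosing such an outcome with $\alpha\neq0$ gives (N).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:high}]
\emph{Sufficiency.} If $\cE$ is compact, then $\cC_S=\{0\}$, and Theorem~\ref{th:decomp} gives exactness on every index set. The sufficiency of (D) and of (S) was proved above for every even $q$.

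\medskip\noindent\emph{Necessity.} Item 1 is in Lemma~\ref{lem:alternative}. Item 2 follows from Lemmas~\ref{lem:adm} and~\ref{lem:alternative} and the implication from (D$_\omega$) to (S). For item 3, a non-compact codomain that is exact on an uncountable set would satisfy (S) by Lemma~\ref{lem:adm} and item 2, with $\cF\ne\{0\}$. Lemma~\ref{lem:uncountable} excludes this.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:continuous}]
\emph{1 implies 2.} Let $\rho$ be continuous and admissible on a separable metric space $\X$. By Theorem~\ref{th:countable} and Lemma~\ref{lem:adm}, a field $Z$ realizes it on a countable dense subset. There,
\[
\E|Z(x)-Z(y)|^2=\tr\big(\rho(x,x)+\rho(y,y)-\rho(x,y)-\rho(y,x)\big).
\]
If points $x_n$ of this subset tend to $x\in\X$, the sequence $Z(x_n)$ is therefore Cauchy in $L^2$. Define $Z(x)$ as its limit. It lies in the closed set $\cE$ almost surely, and the extended field has covariance $\rho$ by continuity.

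\medskip\noindent\emph{2 implies 3} because $\R^d$ is separable.

\medskip\noindent\emph{3 implies 1.} Let $\rho$ be any admissible kernel on the index set $\Z$. For $x,y\in\R^d$ with first coordinates $x_1,y_1$, put
\[
\widetilde\rho(x,y)=\int_0^1\rho(\lfloor x_1+u\rfloor,\lfloor y_1+u\rfloor)\,{\rm d}u .
\]
Each $\widetilde\rho_S$ is a convex combination of elements of $\bH_S$, so $\widetilde\rho$ is admissible. It is continuous by dominated convergence. A field realizing it, restricted to the points $(k,0,\dots,0)$ with $k\in\Z$, realizes $\rho$. Hence $\cE$ is exact on $\Z$, and Theorem~\ref{th:countable} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nugget}]
Let $\theta=\min(1,4\varepsilon)$. Take a centered Gaussian field $Y$ with covariance $\rho$, a Bernoulli variable $B$ with mean $\theta$, and variables $\eta_x$ uniform on $[0,1)$, all independent. Put
\[
Y'=\theta^{-1/2}BY,\qquad Z(x)=\lfloor Y'(x)+\eta_x\rfloor .
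\]
Given $(B,Y)$, the variables $Z(x)$ are independent, with means $Y'(x)$ and variances at most $B/4$. So $\E(Z(x)Z(y))=\rho(x,y)+h(x)\mathbf 1_{x=y}$ with $0\le h(x)\le\theta/4\le\varepsilon$. Add to the $Z(x)$ independent centered integer-valued variables of variances $\varepsilon-h(x)$. Such variables exist with values in $\{-m,0,m\}$, for any integer $m\ge\sqrt\varepsilon$.
\end{proof}

\end{document}
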